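# Polynomial Convergence of the Primal-Dual Method of Multipliers with Adaptive Penalty Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual method of multipliers (PDMM) minimizes a sum of convex node functions subject to linear edge constraints. With fixed penalties it can need $\Omega(1/\varepsilon)$ iterations to reach accuracy $\varepsilon$. In this paper, we show that adapting the penalty matrices makes the dependence on $1/\varepsilon$ polylogarithmic, for general closed, proper and convex functions. Each edge computes its penalty from rank-one updates along its own primal and dual displacements. On a tree, the resulting restarted PDMM needs $O(NH\log^3(N/\varepsilon))$ iterations, where $N$ is the number of scalar constraints and $H\le N$ is the largest number of them on a path to the root. No smoothness, strong convexity, error bound or barrier is assumed. General graphs reduce to this case. On a star with $m$ nodes and edges of bounded dimension, a second minimization per leaf lowers the count to $O(\sqrt m\log^4(m/\varepsilon))$. For linear programming, this matches the classical interior-point iteration bound up to logarithmic factors, using diagonal penalties.

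**Index Terms.** Distributed optimization, PDMM, ADMM, penalty selection, polynomial complexity.

## I. Introduction

Many tasks in signal processing, control and machine learning require the nodes of a graph $G=(\mathcal V,\mathcal E)$ to solve

$$\min_x\ f(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad A_{ij}x_i+A_{ji}x_j=c_{ij}\quad\forall (i,j)\in\mathcal E,\tag{1}$$

where each $f_i$ is closed, proper and convex. The alternating direction method of multipliers (ADMM) and the PDMM of Zhang and Heusdens [1] ask little of a node. It minimizes its function plus a quadratic penalty and sends one vector to each neighbor. The price is a rate of $O(1/k)$ after $k$ iterations. The method of [1] allows a penalty matrix on each edge, and its authors suggest that suitable matrices may speed it up. We ask how large this gain can be.

Linear rates are known under strong convexity and smoothness [2], [3], and under error bounds [4]. They depend on condition numbers, which can be arbitrarily bad in a fixed dimension. Classical rules for varying the penalty [5], [6] are known to preserve convergence. The primal weight update of [7] balances the observed primal and dual displacements and works well in practice. Recent analyses of adaptive metrics give sublinear rates, or linear rates under a Polyak–Łojasiewicz condition [8], or fast local convergence [9]. To our knowledge, no penalty rule for ADMM or PDMM has been shown to give an iteration count polynomial in the dimension and in $\log(1/\varepsilon)$.

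Such counts are known for other algorithms. They include space dilation and ellipsoid methods [10], rescaling methods for linear feasibility [11], [12], and interior-point methods [13], [14]. The last can be distributed over trees when barriers are available [15], and barrier Hessians have been used to rescale a primal-dual splitting method [16]. For black-box decomposable problems, [17] obtains a nearly linear total number of subgradient queries with a centralized method that samples from convex bodies.

In this paper, we obtain a polynomial count for PDMM. We restart the method, pull its messages slightly toward the restart point, and regularize it at the level $\varepsilon$. The main change is a rule for the penalties. Each edge $e$ accumulates its primal displacements in a matrix $U_e$ and its dual displacements in a matrix $\Lambda_e$. Its penalty is the solution of $P_eU_eP_e=\Lambda_e$. The method is deterministic, transmits no matrices, and accesses $f_i$ only through the usual node minimization. The only global quantity is one scalar per restart.

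The rule works for the following reason. If two nearly optimal points differ on an edge by a primal displacement $h$, then the multiplier of that edge is already accurate in the direction $h$. The penalty can therefore be lowered along $h$. On a tree this holds for each edge separately, because each edge is a cut. A determinant bounds how often it can happen.

Several ingredients are borrowed. The rule can be seen as a matrix form of the balancing in [7]. Determinant counting goes back to [10], and the equation for $P_e$ has the form of Nesterov–Todd scaling [18]. Anchored iterations appear in [19], and our regularization is a form of self-dual smoothing [20]. The leaf modification for stars is related to the smoothing in [21].

## II. Problem Setting

In this section, we fix notation and assumptions, and then recall PDMM. The graph is a rooted tree until Section VI.

### A. Notations

Let $m=|\mathcal V|$. In an edge $e=(i,j)$, node $i$ is the child and $j$ is the parent. A leaf is a node without children. Edge $e$ carries $n_e\ge1$ scalar constraints. We set $N=\sum_en_e$, and let $H$ be the largest sum of the $n_e$ along a path from a node to the root. We write $\|h\|_M^2=h^TMh$.

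A *port vector* $v$ has two components $v_{i|j},v_{j|i}\in\mathbb R^{n_e}$ for each edge. Its components at node $i$ form $v_i$, and $\Pi$ exchanges the two components on every edge. Fix a splitting $c_{ij}=c_{i|j}+c_{j|i}$. We call $(\hat v_i,\hat\lambda_i)$ a *pair of node $i$* if, for some $x_i$,

$$\hat v_{i|j}=A_{ij}x_i-c_{i|j}\ \ \text{for all neighbors }j,\qquad \sum_jA_{ij}^T\hat\lambda_{i|j}\in\partial f_i(x_i).\tag{2}$$

The *edge coordinates* of two port vectors $\zeta=(v,\lambda)$ are

$$u_e=-v_{j|i},\quad \delta_e=\lambda_{i|j},\quad r_e=v_{i|j}+v_{j|i},\quad d_e=\lambda_{i|j}-\lambda_{j|i}.\tag{3}$$

Here $r_e$ and $d_e$ are the primal and dual residuals. For any $\zeta$ and $\zeta'$,

$$v_{i|j}^T\lambda'_{i|j}=(u_e+r_e)^T\delta_e',\qquad v_{i|j}^T\lambda'_{i|j}+v_{j|i}^T\lambda'_{j|i}=r_e^T\delta'_e+u_e^Td'_e.\tag{4}$$

We call $\zeta$ *consistent* if all its residuals vanish. If $\zeta$ and $\zeta'$ are consistent, then $v^T\lambda'=0$.

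### B. Problem assumptions

**Assumption 1.** There is a consistent $\zeta^\star=(v^\star,\lambda^\star)$ made of node pairs, with $\|\zeta^\star\|\le1$.

This is the KKT assumption of [1], with a normalization. Suppose instead that $\|\zeta^\star\|\le R$ for a known $R\ge1$. We then divide the objective by $R^2$ and the constraints by $R$, and replace $\varepsilon$ by $\varepsilon/R^2$. Thus $R$ enters our bounds only inside logarithms. We denote the optimal value by $f^\star$.

**Assumption 2.** For every $i$ and every strictly convex quadratic $q$, the function $x_i\mapsto f_i(x_i)+q(\hat v_i)$ attains its minimum.

This says that the node minimizations are well defined. It holds, for instance, if $\operatorname{dom}f_i$ is bounded or the stacked matrices $A_{ij}$ have full column rank.

### C. PDMM with fixed penalties

Let $P$ act as $P_e\succ0$ on both components of edge $e$. Given incoming messages $z$, the nodes find pairs and outgoing messages $y$ with

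$$\lambda+Pv=z,\qquad y=\lambda-Pv.\tag{5}$$

Synchronous PDMM [1, Table I] is the iteration $z^{k+1}=\Pi y(z^k)$, as observed in [2]. The identity

$$\|\lambda+Pv\|_{P^{-1}}^2-\|\lambda-Pv\|_{P^{-1}}^2=4v^T\lambda\tag{6}$$

and the monotonicity of subgradients show that $y(\cdot)$ is nonexpansive in $\|\cdot\|_{P^{-1}}$.

**Example 1.** Take two scalar nodes with $x_1-x_2=0$, $f_1=a|x_1-\frac12|$ and $f_2=0$. Let $0<a<P/2$ and $z^0=0$. Then $\|z^1\|=2a$, so $\|z^k\|\le2ak$ and $x_1^k\le(2k+1)a/P$. The objective error is at least $a/4$ as long as $2k+1\le P/(4a)$. Every fixed penalty therefore needs $\Omega(1/\varepsilon)$ iterations in the worst case, even for $N=1$.

## III. Regularized Node Responses

In this section, we regularize the node pairs and show that this changes the problem by $O(\varepsilon)$. From now on, $0<\varepsilon\le10^{-6}$.

### A. Regularized pairs

**Definition 1.** A *regularized pair* is obtained from a node pair by

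$$v_i=\hat v_i+\varepsilon\hat\lambda_i,\qquad \lambda_i=\hat\lambda_i+\varepsilon\hat v_i.\tag{7}$$

A *state* consists of one regularized pair for each node. The *response* to $z$ is the state satisfying (5).

To compute the response, set $\tilde P_e=(I+\varepsilon P_e)^{-1}(P_e+\varepsilon I)$ and $\tilde z=(I+\varepsilon P)^{-1}z$. Then (5) reads $\hat\lambda=\tilde z-\tilde P\hat v$, and node $i$ solves

$$\min_{x_i}\ f_i(x_i)+\sum_j\Big[\tfrac12\|A_{ij}x_i-c_{i|j}\|^2_{\tilde P_{ij}}-\tilde z_{i|j}^TA_{ij}x_i\Big].\tag{8}$$

This is the ordinary node minimization, with the eigenvalues of the penalty kept in $[\varepsilon,1/\varepsilon]$.

**Lemma 1.** *Take three regularized pairs of one node. Let $\zeta$ and $\zeta'$ be the differences of two of them from the third. Put $g=v^T\lambda$ and $g'=v'^T\lambda'$. Then*

$$\tfrac\varepsilon2\|\zeta\|^2\le\varepsilon\|\hat\zeta\|^2\le g,\qquad v^T\lambda'\le g+g'.\tag{9}$$

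*Proof.* Let $\hat g,\hat g'\ge0$ be the same products before regularization. By (7), $g=(1+\varepsilon^2)\hat g+\varepsilon\|\hat\zeta\|^2$ and $\|\zeta\|\le(1+\varepsilon)\|\hat\zeta\|$. This gives the first claim.

Adding the subgradient inequalities around the three points, in either direction, shows that $\hat v^T\hat\lambda'$ and $\hat v'^T\hat\lambda$ are at most $\hat g+\hat g'$. The second claim follows from

$$v^T\lambda'=\hat v^T\hat\lambda'+\varepsilon^2\hat v'^T\hat\lambda+\varepsilon\hat\zeta^T\hat\zeta'.\qquad\blacksquare$$

By (6) and (9), the response is unique and its map $y(\cdot)$ is again nonexpansive.

### B. The regularized solution

**Lemma 2.** *There is a consistent state $\zeta^\circ$ with $\|\zeta^\circ\|\le7/2$. Suppose a weighted mean of $(v-v^\circ)^T(\lambda-\lambda^\circ)$ over finitely many states is at most $\varepsilon^3$. Then the same weighted mean $\bar x$ of their points $x$ satisfies*

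$$|f(\bar x)-f^\star|\le50\varepsilon,\qquad\Big(\sum_{(i,j)\in\mathcal E}\|A_{ij}\bar x_i+A_{ji}\bar x_j-c_{ij}\|^2\Big)^{1/2}\le8\varepsilon.\tag{10}$$

*Proof.* For $P=I$, (6) and (9) show that $z\mapsto\Pi y(z)$ contracts squared distances by $1-\varepsilon$. The response $\zeta^\circ$ to its fixed point is consistent.

Apply (9) to $\zeta^\circ$ and the regularized version of $\zeta^\star$. By consistency,

$$\varepsilon\|\zeta^\star-\hat\zeta^\circ\|^2\le(v^\star+\varepsilon\lambda^\star-v^\circ)^T(\lambda^\star+\varepsilon v^\star-\lambda^\circ)=\varepsilon\,\zeta^{\star T}(\zeta^\star-\zeta^\circ).$$

The right side is at most $\varepsilon(1+(1+\varepsilon)\|\hat\zeta^\circ\|)$. Hence $\|\hat\zeta^\circ\|\le3+\varepsilon$ and $\|\zeta^\circ\|\le7/2$.

For a state $\zeta$, put $a=\|\hat\zeta-\zeta^\circ\|\le\|\hat\zeta-\hat\zeta^\circ\|+4\varepsilon$. By (9), the root mean square of $a$ is at most $5\varepsilon$. The constraint violation of $x$ is at most $\sqrt2a$. Since $\lambda^{\circ T}(v^\circ-v^\star)=0$,

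$$f(x)-f^\star\le\hat\lambda^T(\hat v-v^\star)\le9a+a^2.$$

Averaging gives the upper bounds. The subgradient inequality at $\zeta^\star$ gives $f(\bar x)-f^\star\ge-8\varepsilon$. ∎

## IV. PDMM with Adaptive Penalties

In this section, we present the algorithm. Iterations are grouped into *epochs*, during which the penalties are fixed. Epochs are grouped into *phases*, during which an *anchor* $(\bar u_e,\bar\delta_e)$ is fixed on each edge.

### A. One epoch

Edge $e$ stores two matrices $U_e,\Lambda_e\succeq I$. Its penalty is

$$P_e=U_e^{-1/2}\big(U_e^{1/2}\Lambda_eU_e^{1/2}\big)^{1/2}U_e^{-1/2},\qquad\text{so that}\quad P_eU_eP_e=\Lambda_e.\tag{11}$$

An epoch starts from $z^0_{i|j}=\bar\delta_e+P_e\bar u_e$ and $z^0_{j|i}=\bar\delta_e-P_e\bar u_e$, and runs

$$z^{k+1}=(1-\gamma)\,\Pi y(z^k)+\gamma z^0,\qquad k=0,\dots,K.\tag{12}$$

Its output $(u_e,\delta_e,r_e,d_e)$ consists of the edge coordinates of the response to $z^K$. The displacements are $\Delta u_e=u_e-\bar u_e$ and $\Delta\delta_e=\delta_e-\bar\delta_e$.

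For stars we also use *probing* at a level $\mu\ge0$. Let

$$\Sigma_e=P_e^{1/2}U_eP_e^{1/2}=P_e^{-1/2}\Lambda_eP_e^{-1/2},$$

and let $a_e$ be a unit eigenvector for its smallest eigenvalue $\sigma_e$. A leaf computes its responses to the two messages $z_{i|j}\pm\sqrt\mu P_e^{1/2}a_e$ and uses their mean in place of its response. The map $y(\cdot)$ remains nonexpansive.

We write the two responses at $k=K$ as $(v_{i|j}\pm\alpha_e,\ \lambda_{i|j}\pm\beta_e)$. On all other edges, $\alpha_e=\beta_e=0$. At a leaf, $\beta_e+P_e\alpha_e=\sqrt\mu P_e^{1/2}a_e$ and $\alpha_e^T\beta_e\ge0$. Hence

$$\|\alpha_e\|_{P_e}^2+\|\beta_e\|^2_{P_e^{-1}}\le\mu,\qquad\alpha_e^T\beta_e\le\mu/4.\tag{13}$$

Without probing, $\mu=0$ and all $\alpha_e,\beta_e$ vanish.

### B. Updating the penalty matrices

After an epoch, each edge computes

$$\pi_e=\|\Delta u_e\|_{U_e^{-1}}+\|\alpha_e\|_{U_e^{-1}}+\|\Delta\delta_e\|_{\Lambda_e^{-1}}+\|\beta_e\|_{\Lambda_e^{-1}}.\tag{14}$$

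The epoch receives a weight $w\le1/\max_e\pi_e$, and the edge sets

$$U_e\leftarrow U_e+w\sum_{h=\Delta u_e,\,\alpha_e}\frac{hh^T}{\|h\|_{U_e^{-1}}},\qquad \Lambda_e\leftarrow\Lambda_e+w\sum_{h=\Delta\delta_e,\,\beta_e}\frac{hh^T}{\|h\|_{\Lambda_e^{-1}}}.\tag{15}$$

Terms with $h=0$ are omitted. Table I gives the whole procedure.

**Table I. PDMM with adaptive penalties.**

> 1. Set $U_e=\Lambda_e=I$. The first anchor is $(u_e,\delta_e)$ of the response to $z=0$.
> 2. For each phase $t=1,\dots,T$, repeat the following until the weights of its epochs sum to $W_t$.
>    - Run the epoch (11)–(12), with probing level $\mu_t$.
>    - Let $w$ be the smaller of $1/\max_e\pi_e$ and the unused part of $W_t$.
>    - Apply (15).
>
>    Then move the anchor to the $w$-weighted mean of the outputs $(u_e,\delta_e)$ of the phase.
> 3. Return the $w$-weighted mean $\bar x$ of the final minimizers of the epochs of phase $T$.

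Both ends of an edge can evaluate (11) and (15) from the vectors they exchange. This takes a constant number of $n_e\times n_e$ matrix decompositions per epoch. Finding $w$ takes at most $2H$ rounds of scalar messages, which is less than the length of an epoch.

## V. Convergence Analysis

In this section, we first choose the parameters and estimate single epochs. We then construct an inequality that uses the tree structure, and apply it to general trees and to stars.

### A. Parameter setting

**Condition 1.** Let $Q=N/\varepsilon$, $L=\ln Q$ and

$$\gamma=\frac{10^{-6}}{HL},\quad K=\Big\lceil\frac{60L}\gamma\Big\rceil,\quad T=\lceil30L\rceil,\quad W_t=\gamma2^t,\quad G_t=Q^5\Big(\frac34\Big)^t.$$

Either $\mu_t=0$ for all $t$ (no probing), or $\mu_t=G_t/(4m)$ for all $t$ (probing).

Since $Q\ge10^6$, we have for $0\le t\le T$

$$\gamma\ge Q^{-2},\quad\sum_{t=0}^TW_t\le Q^{21},\quad Q^{-4}\le G_t\le Q^5,\quad W_t^2G_t\ge Q,\quad G_T\le\varepsilon^3.\tag{16}$$

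**In this section and the appendices, all states, edge coordinates and anchors are measured from their values at $\zeta^\circ$.** This does not change residuals or displacements. We regard the initial response as the only epoch of phase $0$, with weight $W_0$.

An epoch of weight $w$ yields two states, called its *samples*, in which the leaves take their $+$ or their $-$ responses. Without probing the two coincide. Each sample $p$ has weight $w_p=w/2$. We attach to it the vectors

$$u_e^p=u_e\pm\alpha_e,\qquad\delta^p_e=\delta_e\pm\beta_e,\qquad r_e^p=r_e,\qquad d_e^p=d_e.$$

Let $g$ and $\rho^2$ be the means of $v^T\lambda$ and $\|\zeta\|^2$ over the two samples. By (4) and (9),

$$g=\sum_e\big(r_e^T\delta_e+d_e^Tu_e+\alpha_e^T\beta_e\big),\qquad\rho^2\le2g/\varepsilon.\tag{17}$$

Since $u_e$ is read at the parent and $\alpha_e,\delta_e,\beta_e$ at the child,

$$\sum_e\big(\|u_e\|^2+\|\alpha_e\|^2+\|\delta_e\|^2+\|\beta_e\|^2\big)\le\rho^2,\qquad\sum_e\big(\|r_e\|^2+\|d_e\|^2\big)\le2\rho^2.\tag{18}$$

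For the initial response, $\rho^2+2g=\|v^\circ+\lambda^\circ\|^2\le25$.

Let $Y_t$ be the sum of $wg$ over the epochs of phases $0,\dots,t$. Our goal is to prove $Y_t\le W_tG_t$.

### B. Estimates for the epochs

The first lemma shows that on each edge the residual is much smaller than the displacement. This is the purpose of the choice (11).

**Lemma 3.** *For an epoch (12), let $\eta=z^K-z^{K+1}$ and $\omega^2=\sum_e(\|\Delta u_e\|_{P_e}^2+\|\Delta\delta_e\|^2_{P_e^{-1}})$. Then*

$$\|r_e\|_{U_e^{-1}}+\|d_e\|_{\Lambda_e^{-1}}\le2\gamma\pi_e+2\|\eta\|,\tag{19}$$

$$\sum_e\big(r_e^T\Delta\delta_e+d_e^T\Delta u_e\big)\le-\frac\gamma4\omega^2+\frac1\gamma\|\eta\|_{P^{-1}}^2.\tag{20}$$

*Proof.* Put $\Delta z=z^K-z^0$ and $\Delta y=y(z^K)-\Pi z^0$. By (12), $\Delta z=(1-\gamma)\Pi\Delta y+\eta$. On edge $e$ this reads

$$\begin{aligned}P_er_e+(1-\gamma)d_e&=-\gamma(\Delta\delta_e+P_e\Delta u_e)+\eta_{i|j},\\(1-\gamma)P_er_e-d_e&=-\gamma(\Delta\delta_e-P_e\Delta u_e)+\eta_{j|i}.\end{aligned}$$

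By (11), $\|P_eh\|_{\Lambda_e^{-1}}=\|h\|_{U_e^{-1}}$. The squared $\Lambda_e^{-1}$-norms of the left sides therefore sum to

$$\big(1+(1-\gamma)^2\big)\big(\|r_e\|^2_{U_e^{-1}}+\|d_e\|^2_{\Lambda_e^{-1}}\big).$$

Those of the right sides sum to at most $(\sqrt2\gamma\pi_e+\|\eta\|)^2$. This gives (19).

Now take all norms in $P^{-1}$. By convexity, $\|\Delta z\|^2\le(1-\gamma)\|\Delta y\|^2+\|\eta\|^2/\gamma$. By (4) and (6), the left side of (20) equals $\frac14(\|\Delta z\|^2-\|\Delta y\|^2)$. By the parallelogram law, $\omega^2\le\frac12(\|\Delta z\|^2+\|\Delta y\|^2)$. These three facts give (20). ∎

**Lemma 4.** *The update (15) multiplies $\det U_e\det\Lambda_e$ by at least $2^{w\pi_e}$. At any time, for every vector $k$,*

$$\|k\|_{U_e}\le\|k\|+2\sum_pw_p|k^Tu_e^p|,\qquad\|k\|_{\Lambda_e}\le\|k\|+2\sum_pw_p|k^T\delta_e^p|,\tag{21}$$

*where $p$ runs over the samples produced so far.*

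*Proof.* For $Z\succeq0$ we have $\det(I+Z)\ge1+\operatorname{tr}Z$. The factor is therefore at least $1+w\pi_e$, which is at least $2^{w\pi_e}$ because $w\pi_e\le1$.

By Cauchy–Schwarz, $(k^Th)^2/\|h\|_{U_e^{-1}}\le|k^Th|\,\|k\|_{U_e}$. One update thus increases $\|k\|_{U_e}$ by at most

$$\tfrac w2\big(|k^Tu_e|+|k^T\alpha_e|\big)+\tfrac w2|k^T\bar u_e|.$$

The first term is at most $\sum w_p|k^Tu_e^p|$ over the two samples of the epoch. Since $W_t=2W_{t-1}$, the second terms of phase $t$ add up to at most $\sum w_p|k^Tu_e^p|$ over phase $t-1$. Summing proves the bound for $U_e$. The proof for $\Lambda_e$ is identical. ∎

The matrices stay polynomially bounded in $Q$. The determinant then limits the total movement of each edge.

**Lemma 5.** *Let $1\le t\le T$, and suppose $Y_{t'}\le W_{t'}G_{t'}$ for all $t'<t$. Every epoch of phase $t$ satisfies $\|\eta\|_{P^{-1}}\le Q^{-41}$ and*

$$g\le\sum_e\big(r_e^T\bar\delta_e+d_e^T\bar u_e\big)+G_t/10.\tag{22}$$

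*Phase $t$ terminates. At every time up to its end, $U_e,\Lambda_e\preceq Q^{56}I$ and*

$$\sum w\pi_e\le162\,n_eL,\tag{23}$$

$$\sum_pw_p\big(\|r_e^p\|_{U_e^{-1}}+\|d_e^p\|_{\Lambda_e^{-1}}\big)\le b\,n_e,\qquad b=\frac{3.4\cdot10^{-4}}H.\tag{24}$$

*The sums run over the updates and samples so far, and (24) uses the current matrices.*

*Proof.* See Appendix A. ∎

### C. An inequality over the tree

The next lemma compares the primal error of one epoch with the dual error of another, edge by edge.

**Lemma 6.** *Take two epochs with values $g$ and $g'$. Let $p$ and $q$ be independent, uniformly chosen samples of the first and the second. Put $\psi_e=\mathbb E\big(|(r_e^p)^T\delta_e^q|+|(u_e^p)^Td_e^q|\big)$. Then*

$$\sum_en_e\,\mathbb E\big|(u_e^p)^T\delta_e^q\big|\le2H\Big(g+g'+\sum_e\psi_e\Big).\tag{25}$$

*Proof.* Let $\chi_i=(v_i^p)^T\lambda_i^q$ and $g_i^p=(v_i^p)^T\lambda_i^p\ge0$. By Lemma 1, $\chi_i\le g_i^p+g_i^q$, and so $|\chi_i|\le2(g_i^p+g_i^q)-\chi_i$. By independence and (4), $|\sum_i\mathbb E\chi_i|\le\sum_e\psi_e$. Hence

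$$\sum_i\mathbb E|\chi_i|\le2(g+g')+\sum_e\psi_e.$$

Let $\mathcal V_e$ be the set of nodes below $e$. Let $\mathcal E_e$ be the set of edges whose child lies in $\mathcal V_e$. We claim that

$$\mathbb E\big|(u_e^p)^T\delta_e^q\big|\le\sum_{i\in\mathcal V_e}\mathbb E|\chi_i|+\sum_{e'\in\mathcal E_e}\psi_{e'}.$$

If the child $i$ of $e$ is a leaf, this follows from $\chi_i=(u_e^p+r_e^p)^T\delta_e^q$. Otherwise $u_e^p$ and $\delta_e^q$ are not random. We then expand $\sum_{i\in\mathcal V_e}\mathbb E\chi_i$ by (4). Each edge $e'$ inside $\mathcal V_e$ contributes at most $\psi_{e'}$ in absolute value. The only edge leaving $\mathcal V_e$ is $e$, and it contributes $(u^p_e+r^p_e)^T\delta_e^q$. This proves the claim.

Multiply the claim by $n_e$ and sum over $e$. Each node and each edge is counted with total weight at most $H$, which gives (25). ∎

### D. General trees

At the end of phase $t$, define

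$$\Phi_e=\sum_pw_p\big(\|\delta_e^p\|_{U_e}+\|u_e^p\|_{\Lambda_e}\big),\qquad\Phi=\sum_en_e\Phi_e.$$

These quantities measure the errors in the norms dual to those of (24).

**Lemma 7.** *Under Condition 1, $Y_t\le W_tG_t$ and $\Phi\le37HW_t^2G_t$ at the end of every phase $t=1,\dots,T$.*

*Proof.* We have $Y_0\le13W_0\le W_0G_0$. Suppose the bound on $Y$ holds before phase $t$, so that Lemma 5 applies. The total weight $M$ of phases $0,\dots,t$ is at most $2W_t$.

Multiply (25) by the weights of the two epochs and sum over all ordered pairs of epochs. By Cauchy–Schwarz and (24), the weighted sum of the terms $\psi_e$ is at most $b\Phi$. Therefore

$$X:=\sum_en_e\sum_{p,q}w_pw_q\big|(u_e^p)^T\delta_e^q\big|\le4HMY_t+2Hb\Phi.$$

By (17) and (18),

$$\sum_e\sum_pw_p\big(\|u_e^p\|+\|\delta_e^p\|\big)\le\sqrt{2N}\sqrt{2MY_t/\varepsilon}\le MY_t+Q.$$

Apply (21) to each term of $\Phi$, and use $n_e\le H$. This gives

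$$\Phi\le H(MY_t+Q)+4X\le17HMY_t+HQ+8Hb\Phi.$$

Since $8Hb<0.003$, we obtain

$$\Phi\le35HW_tY_t+2HQ.\tag{26}$$

The anchor of phase $t$ is the weighted mean of phase $t-1$. Hence $\|\bar\delta_e\|_{U_e}+\|\bar u_e\|_{\Lambda_e}\le\Phi_e/W_{t-1}$. Sum (22) over phase $t$ with the weights $w$. Using (24), (26) and (16),

$$Y_t-Y_{t-1}\le\frac{2b\Phi}{W_t}+\frac{W_tG_t}{10}\le0.03\,Y_t+0.11\,W_tG_t.$$

As $Y_{t-1}\le W_{t-1}G_{t-1}=\frac23W_tG_t$, we conclude that $Y_t\le W_tG_t$. The bound on $\Phi$ follows from (26) and (16). ∎

We are now ready for the main result.

**Theorem 1.** *Let $G$ be a tree, and let Assumptions 1–2 and Condition 1 hold, with or without probing. The algorithm of Table I returns a point satisfying (10) after at most $162NL+T$ epochs. The total number of PDMM iterations is*

$$O\big(NH\log^3(N/\varepsilon)\big),$$

*with an absolute implied constant.*

*Proof.* In every epoch other than the last of its phase, $w\pi_e=1$ for some edge. By (23), there are at most $162NL$ such epochs. Each epoch has $K+1=O(HL^2)$ iterations.

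By Lemma 7, the weighted mean of $g$ over phase $T$ is at most $G_T\le\varepsilon^3$. Lemma 2 gives (10). ∎

**Remark 1.** The bound does not involve the functions $f_i$, the dimensions of the $x_i$, or the singular values of the $A_{ij}$. For two nodes, (1) is the general two-block problem treated by ADMM, and the bound is $O(N^2\log^3(N/\varepsilon))$.

### E. Stars

In the proof of Theorem 1, an epoch may make progress on only one edge. On a star, probing makes progress on all edges at once. We first bound the displacement.

**Lemma 8.** *Every epoch of phase $t\ge1$ satisfies $\omega\le5\sqrt{G_t}/\gamma$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *In the setting of Theorem 1, let $G$ be a star rooted at its center, with $n_e\le n$ for all $e$. With probing, the algorithm uses $O(n^{9/4}\sqrt m\,L^2)$ epochs. The total number of PDMM iterations is*

$$O\big(n^{13/4}\sqrt m\,\log^4(N/\varepsilon)\big).$$

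*Proof.* Let $\Psi_e=\operatorname{tr}(U_e^{-1}\Lambda_e^{-1})=\operatorname{tr}\Sigma_e^{-2}$. This quantity is nonincreasing in $U_e$ and in $\Lambda_e$, and $\sigma_e^{-2}\le\Psi_e\le n\sigma_e^{-2}$.

Consider one epoch of phase $t$ and one edge. Multiply primal vectors by $P_e^{1/2}$ and dual vectors by $P_e^{-1/2}$. This preserves $\Psi_e$ and the form of (15). In the new coordinates $U_e=\Lambda_e=\Sigma_e$ and $\alpha_e+\beta_e=\sqrt{\mu_t}\,a_e$.

One of $\alpha_e,\beta_e$, say $h$, therefore satisfies $a_e^Th\ge\sqrt{\mu_t}/2$. Put $\ell=\|h\|_{\Sigma_e^{-1}}$. Then $\ell\le\sqrt{\mu_t/\sigma_e}$ by (13), and $w\ell\le1$. Keep only the term of (15) that contains $h$. By the Sherman–Morrison formula, $\Psi_e$ decreases by at least

$$\frac{w\,h^T\Sigma_e^{-3}h}{\ell(1+w\ell)}\ge\frac{w\sqrt{\mu_t}}{8}\,\sigma_e^{-5/2}\ge\frac{w\sqrt{\mu_t}}8\Big(\frac{\Psi_e}n\Big)^{5/4}.$$

By convexity, $\Psi_e^{-1/4}$ increases by at least $w\sqrt{\mu_t}/(32n^{5/4})$. This holds on every edge, since every edge of the star ends in a leaf.

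Let $\phi=\min_e\Psi_e^{-1/4}$ before the update, so that $\phi\le\sqrt{\sigma_e}$ for all $e$. By (13), (14) and Lemma 8,

$$\pi_e\le\frac{\sqrt2\,(\omega+\sqrt{\mu_t})}{\sqrt{\sigma_e}}\le\frac{8\sqrt{G_t}}{\gamma\phi}.$$

Unless the epoch is the last of its phase, we get $w\sqrt{\mu_t}\ge\gamma\phi/(16\sqrt m)$. Then $\phi$ grows by a factor of at least $1+\gamma/(512n^{5/4}\sqrt m)$.

The quantity $\phi$ never decreases, and it lies in $[n^{-1/4},Q^{28}]$ by Lemma 5. We may take $n=\max_en_e=H\le Q$. The number of epochs is therefore $O(n^{5/4}\sqrt m\,L/\gamma)$. Substituting $\gamma$ and multiplying by $K+1$ completes the proof. ∎

## VI. Applications

In this section, we apply the two theorems to graphs with cycles and to linear programming.

### A. General graphs

Let $G$ be connected, and choose a spanning tree $\mathcal T$. We reroute each edge $(i,j)\notin\mathcal T$ along its tree path. Each interior node of the path receives a free copy variable in $\mathbb R^{n_{ij}}$. The constraints along the path require $A_{ij}x_i-c_{i|j}$, all the copies, and $c_{j|i}-A_{ji}x_j$ to be equal. The result is a problem of the form (1) on $\mathcal T$, with

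$$N_{\mathcal T}=\sum_{(i,j)\in\mathcal E}n_{ij}\operatorname{dist}_{\mathcal T}(i,j)$$

scalar constraints.

**Corollary 1.** *Let (1) satisfy Assumptions 1–2 on a connected graph. Adaptive PDMM on the rerouted problem finds a point satisfying (10) in $O(N_{\mathcal T}^2\log^3(N_{\mathcal T}/\varepsilon))$ iterations. All messages travel along edges of $G$.*

*Proof.* A KKT point extends by repeating its port values and multipliers along each path, up to sign. Its norm grows by at most $\sqrt m$. Eliminating the copies from (8) leaves $f_i$ plus a strictly convex quadratic in the original $\hat v_i$, so Assumption 2 persists. The original constraint violation is at most $\sqrt m$ times the new one. Rescale as in Section II-B, and apply Theorem 1 with accuracy $\varepsilon/m$ and $H\le N_{\mathcal T}$. ∎

A breadth-first tree has $N_{\mathcal T}\le2N\operatorname{diam}(G)$. Every connected graph also has a spanning tree in which the endpoints of an edge are at average distance $O(\log m\log\log m)$ [22]. If all edges have the same dimension, the iteration count is thus $N^2$ up to logarithmic factors, on every graph.

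### B. Linear programming

Consider $\min\{c^Tx:Ax=a,\ x\ge0\}$ with $d$ variables. Let the center of a star hold $c^Tx$ and the constraint $Ax=a$. Let each of $d$ scalar leaves hold one constraint $x_i\ge0$. The penalty is then diagonal. An iteration consists of one weighted projection onto $\{Ax=a\}$ and coordinatewise clipping, as in the usual ADMM for this problem. The projection matrix changes only between epochs.

**Corollary 2.** *Suppose the linear program has an optimal solution and an optimal dual slack of norm at most $R$, where $R\ge1$. Adaptive PDMM reaches objective error and infeasibility $O(\varepsilon)$ in $O(d\log^3(dR/\varepsilon))$ iterations without probing, and in $O(\sqrt d\log^4(dR/\varepsilon))$ iterations with probing.*

*Proof.* Take the constraints $x_{\rm center,i}-x_i=0$, with zero splitting. The entries of $\zeta^\star$ are those of the solution and of the slack, each twice and up to sign. Hence $\|\zeta^\star\|\le2R$. Apply Theorems 1 and 2 with $N=d$ and $H=n=1$. ∎

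## VII. Conclusion

In this paper, we have shown that the matrix penalties of PDMM can improve its dependence on the accuracy exponentially, for general convex node functions. An edge-local rank-one rule suffices on trees, and on every graph after rerouting. On stars with edges of bounded dimension, probing gives the square-root dependence of interior-point methods without a barrier.

The analysis assumes exact node minimizations and synchronized restarts. Its constants were chosen to keep the proof short, and we have not tested the method numerically. It remains open whether a single factor of $\log(1/\varepsilon)$ is attainable, and whether rerouting can be avoided on graphs with cycles.

## Appendix A: Proof of Lemma 5

We show by induction over the epochs of phases $1,\dots,t$ that $\rho\le Q^6$ and $U_e,\Lambda_e\preceq Q^{56}I$. Both bounds hold for the initial response.

Consider an epoch of a phase $t'\le t$. By (11), $Q^{-28}I\preceq P_e\preceq Q^{28}I$. By (17), (18) and the hypothesis, its anchor satisfies

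$$\sum_e\big(\|\bar u_e\|^2+\|\bar\delta_e\|^2\big)\le2G_{t'-1}/\varepsilon\le Q^8.$$

The message vector $z^\circ$ of $\zeta^\circ$ is a fixed point of $\Pi y(\cdot)$ without probing. Probing changes $y(\cdot)$ by at most $\sqrt{m\mu_{t'}}$ in the $P^{-1}$-norm. Hence

$$\|z^1-z^0\|_{P^{-1}}\le2\|z^0-z^\circ\|_{P^{-1}}+\sqrt{m\mu_{t'}}\le Q^{19}.$$

The map (12) contracts by $1-\gamma$, and $(1-\gamma)^K\le Q^{-60}$. Thus $\|\eta\|_{P^{-1}}\le Q^{-41}$ and $\|\eta\|\le Q^{-27}$. Combining (13), (17) and (20) gives (22) for phase $t'$, because $G_{t'}/16+Q^{-80}\le G_{t'}/10$.

Now (17), (18) and (22) yield $\frac\varepsilon2\rho^2\le\sqrt2\rho Q^4+Q^5$, so $\rho\le Q^6$. By (16) and (21), the updated matrices satisfy

$$\|U_e^{1/2}\|,\ \|\Lambda_e^{1/2}\|\le1+2Q^{21}Q^6\le Q^{28}.$$

This completes the induction.

Lemma 4 gives $\sum w\pi_e\le\log_2Q^{112n_e}\le162n_eL$, which is (23). An epoch that does not end its phase has $w\pi_e=1$ on some edge, so phase $t$ terminates.

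Finally, the matrices only increase, so (19) remains true with later matrices on its left side. The initial response contributes at most $10\gamma$ to (24). The sum in (24) is therefore at most

$$324\gamma n_eL+2Q^{-6}+10\gamma\le340\gamma n_eL=b\,n_e.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 8

Let $\Phi_e$ and $\Phi$ refer to the end of phase $t$. Let $\bar r_e,\bar d_e$ be the weighted mean residuals of phase $t-1$. By (24), throughout phase $t$,

$$\|\bar r_e\|_{U_e^{-1}}+\|\bar d_e\|_{\Lambda_e^{-1}}\le bn_e/W_{t-1}.\tag{27}$$

We first bound these residuals in the norms of the current penalty. By (21),

$$\|\Sigma_e\|=\max_{\|k\|_{\Lambda_e^{-1}}\le1}\|k\|_{U_e}\le\|\Lambda_e^{1/2}\|+2\sum_pw_p\|u_e^p\|_{\Lambda_e}\le1+2\Phi_e.$$

Together with (27), Lemma 7 and $N\le Q\le W_t^2G_t$, this gives

$$\sum_e\big(\|\bar r_e\|_{P_e}^2+\|\bar d_e\|_{P_e^{-1}}^2\big)\le\frac{4b^2H(N+2\Phi)}{W_t^2}\le G_t.\tag{28}$$

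Let $p$ be a uniformly chosen sample of the current epoch. Independently, draw a sample $q$ of phase $t-1$ with probability $w_q/W_{t-1}$. By (9) and (4),

$$0\le\mathbb E\,(v^p-v^q)^T(\lambda^p-\lambda^q)=\sum_e\big[(r_e-\bar r_e)^T\Delta\delta_e+(d_e-\bar d_e)^T\Delta u_e\big]+C_p+C_q.$$

Here $C_p=\mathbb E\,(v^p)^T\lambda^p-(\mathbb Ev^p)^T\mathbb E\lambda^p$, and $C_q$ is defined in the same way. By (13), $C_p\le G_t/16$. By (27) and Lemma 7,

$$C_q\le G_{t-1}-\sum_e\big(\bar r_e^T\bar\delta_e+\bar d_e^T\bar u_e\big)\le G_{t-1}+\frac{b\Phi}{W_{t-1}^2}\le1.4\,G_t.$$

Inserting (20), (28) and the bound on $\eta$ from Lemma 5, we obtain

$$\frac\gamma4\omega^2\le\omega\sqrt{G_t}+3G_t.$$

This implies $\omega\le5\sqrt{G_t}/\gamma$. ∎

## References

[1] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, 2018.

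[2] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, 2019.

[3] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] D. Applegate, O. Hinder, H. Lu, and M. Lubin, "Faster first-order primal-dual methods for linear programming using restarts and sharpness," *Math. Program.*, vol. 201, 2023.

[5] S. Kontogiorgis and R. R. Meyer, "A variable-penalty alternating directions method for convex optimization," *Math. Program.*, vol. 83, 1998.

[6] B. He, H. Yang, and S. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, vol. 106, 2000.

[7] D. Applegate et al., "Practical large-scale linear programming using primal-dual hybrid gradient," *NeurIPS*, 2021.

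[8] W. Zhang, W. Gao, and M. Udell, "Operator splitting methods with online scaling," arXiv:2609.10732, 2026.

[9] A. Zaupa and M. Johansson, "An adaptive multi-parameter ADMM algorithm for embedded MPC," arXiv:2609.12992, 2026.

[10] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

[11] J. Dunagan and S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Math. Program.*, vol. 114, 2008.

[12] S. Chubanov, "A polynomial projection algorithm for linear feasibility problems," *Math. Program.*, vol. 153, 2015.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[14] Q. Tran-Dinh, A. Kyrillidis, and V. Cevher, "An inexact proximal path-following algorithm for constrained convex minimization," *SIAM J. Optim.*, vol. 24, 2014.

[15] S. Khoshfetrat Pakazad, A. Hansson, M. S. Andersen, and I. Nielsen, "Distributed primal-dual interior-point methods for solving tree-structured coupled convex problems using message-passing," *Optim. Methods Softw.*, vol. 32, 2017.

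[16] Z. Xiong and R. M. Freund, "The role of level-set geometry on the performance of PDHG for conic linear optimization," arXiv:2406.01942, 2024.

[17] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," arXiv:2208.03811, 2022.

[18] Y. Nesterov and M. J. Todd, "Self-scaled barriers and interior-point methods for convex programming," *Math. Oper. Res.*, vol. 22, 1997.

[19] B. Halpern, "Fixed points of nonexpanding maps," *Bull. Amer. Math. Soc.*, vol. 73, 1967.

[20] R. Goebel, "Self-dual smoothing of convex and saddle functions," *J. Convex Anal.*, vol. 15, 2008.

[21] C. Chen and O. L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," *Comput. Optim. Appl.*, vol. 5, 1996.

[22] I. Abraham and O. Neiman, "Using petal-decompositions to build a low stretch spanning tree," *SIAM J. Comput.*, vol. 48, 2019.
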